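\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mvec}[1]{\mathbf{#1}}
\newcommand{\Prob}{\mathcal{Z}}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}

\title{Tractable random fields on complete graphs:\\
a classification by root systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the complexity of exact inference for two families of
binary random fields on complete graphs with arbitrary unary factors. In the
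first, the vertices lie on a line in consecutive groups, and the pairwise
factors are powers of the distance with exponents from a fixed integer matrix
$M$. The partition function and the marginals are computable in polynomial
time if $M$ is a Gram matrix of roots of types $A$, $BC$, $D$ and $E$, and
are \#P-hard otherwise. In the second, the pairwise factor is any even
rational function of the difference of two positions in $\R^d$. Three explicit
families are tractable and all other functions are \#P-hard. For isotropic
factors in dimension at least three, only the constant ones escape hardness.
\end{abstract}

\section{Introduction}
Inference and learning in random fields rest on marginal probabilities, whose
computation is \#P-hard in general \cite{BG}. When the pairwise factors are
unrestricted, small tree-width is essentially the only property of the graph
that helps \cite{CSH}. Flach \cite{Flach} observed that complete and complete
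bipartite graphs are nevertheless tractable, for arbitrary unary factors, if
all edges carry the same factor. A related algorithm exists for bounded
clique-width \cite{Kotek}. We ask which other pairwise interactions keep the
complete graph tractable when they may depend on the positions of the vertices.

Statistical physics supplies examples: the log-gases with exponents $1$, $2$
and $4$ \cite{deBruijn,Forrester}, and lattice plasmas solved by Cauchy's
determinant \cite{Gaudin}. Loutsenko and Spiridonov \cite{LS} identified such
plasmas with soliton solutions of integrable equations, and expected this
connection to help in classifying the solvable models. For other charges there
are formulas in exterior algebra \cite{Sinclair}, but these give no polynomial
algorithm. Sums of products of principal minors are \#P-hard
\cite{Gurvits,Gillenwater,OM}. Those results, however, use matrices with $n^2$
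free entries, whereas our fields have only $\mathcal{O}(n)$ parameters.

We classify two families completely. For vertices lying on a line in $K$
groups, with factors $|t_i-t_j|^{M_{kl}}$ between groups $k$ and $l$, the
tractable integer matrices $M$ are described by root systems, including the
exceptional ones. All other matrices are \#P-hard (Theorem~\ref{thm:groups}).
For factors $f(t_i-t_j)$ with $f$ an even rational function on $\R^d$, the
tractable cases are $\ell_1\ell_2$, $c\,\ell^2(\ell^2+a)$ and
$c\,\ell^2/(\ell^2+a)$, where $\ell,\ell_1,\ell_2$ are linear forms. All other
functions are \#P-hard (Theorem~\ref{thm:kernels}). The binary models of
\cite{Flach} are the case $M=0$.

The proofs treat each vertex as carrying a vector-valued charge, with the
exponents as inner products. A tight cluster of vertices then imitates one
vertex with a new charge, as in the operator product expansions of conformal
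field theory. We show that (i) a charge whose norm is not $0$, $1$, $2$ or $4$
makes the problem hard, and (ii) clusters produce such a charge unless the
original charges are roots. For roots, the partition function is obtained from
Pfaffians, or by removing one vertex at a time with the help of the Lie algebra
$E_8$.

\section{The model class; the tractable cases}\label{sec:model}
We identify a binary labelling of $V=\{1,\ldots,n\}$ with the set $S$ of
vertices labelled ``1'', which we call \emph{occupied}. The probability of $S$
is proportional to its term in
\begin{equation}\label{eq:Z}
 Z=\sum_{S\subseteq V}\ \prod_{i\in S}w_i
 \prod_{\substack{i,j\in S\\ i<j}}f_{ij}.
\end{equation}
Every binary field with positive unary and pairwise factors can be written in
this form. Fix a symmetric integer $K\times K$ matrix $M$ and positive
rationals $c_{kl}$. An instance of the problem $\Prob(M)$ consists of rational
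positions $t_1<\dots<t_n$, group indices $k_1\leq\dots\leq k_n$ in
$\{1,\dots,K\}$ and rational weights $w_i>0$. Groups may be empty. The task is
to compute \eqref{eq:Z} for
\begin{equation}\label{eq:factors}
 f_{ij}=c_{k_ik_j}\,(t_j-t_i)^{M_{k_ik_j}} .
\end{equation}
Numbers are given in binary, and reductions are polynomial-time Turing
reductions. The probability that $i$ is unoccupied is $Z(V\setminus i)/Z(V)$,
and $1/Z$ is a telescoping product of such probabilities for smaller instances.
Computing the unary marginals is therefore equivalent to computing $Z$.

An algorithm or oracle for $Z$ can be extended in four ways, which we use
throughout.

(a) \emph{Occupation numbers.} Multiply the weights of group $k$ by
$\lambda_k$ and interpolate in $\lambda_1,\dots,\lambda_K$. This gives the
partial sums $Z_{\mvec m}$ of \cite{Flach}, taken over the labellings with
$m_k$ occupied vertices in group $k$. Any known nonzero factor depending only
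on $\mvec m$ can thus be inserted or removed. We set $c_{kl}=1$ from now on and
disregard signs that depend only on $\mvec m$.

(b) \emph{Algebraic data.} The weights and the distinct positions may be
arbitrary elements of a fixed number field $\Q(\theta)$. Write them as
$w_i(\theta)$, $t_i(\theta)$ with rational polynomials, and let $\pi$ be the
minimal polynomial of $\theta$. For $B$ large, the data $w_i(s)+B\pi(s)^2$ and
$t_i(s)+iB\pi(s)^2$ are admissible at any prescribed polynomial number of
integers $s$ with $\pi(s)\neq0$. Now $Z$ is a rational function of $s$ with
polynomially bounded degree and known denominator. We interpolate and put
$s=\theta$.

(c) \emph{Limits.} If the data are rational functions of $\eps$ or of
$\sqrt\eps$, with polynomially bounded degree and size, interpolation gives $Z$
as a rational function. In particular it gives the leading coefficients as
$\eps\to0$.

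(d) \emph{Forced vertices.} The limit $w_i\to\infty$ forces $i$ to be
occupied. A forced vertex multiplies the other weights by known nonzero
numbers, for which we can compensate.

Write $M_{kl}=\ip{\alpha_k}{\alpha_l}$ for a symmetric bilinear form. We call
$\alpha_k$ the \emph{charge} of group $k$, and $\ip\alpha\alpha$ the
\emph{norm} of $\alpha$. We say that $M$ is of \emph{root type} if
\begin{itemize}
\item[(R1)] $M$ is positive semidefinite with diagonal entries in
$\{0,1,2,4\}$, and
\item[(R2)] if $M_{kk}=4$, then every $M_{kl}$ is even, and $M_{kl}$ is
divisible by $4$ whenever $M_{ll}=4$.
\end{itemize}
Suppose that this holds. We realise the charges in Euclidean space and halve
those of norm $4$. By (R2) the resulting vectors generate an integral lattice.
By Witt's theorem \cite[Ch.~4]{CS}, a positive definite integral lattice
generated by vectors of norms $1$ and $2$ is an orthogonal sum of copies of
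$\Z$, $A_r$, $D_r$, $E_6$, $E_7$ and $E_8$. The roots of $E_6$ and $E_7$ are
roots of $E_8$. Those of types $A$ and $D$ lie in some
\[
 BC_r=\{\pm e_a,\ \pm 2e_a,\ \pm e_a\pm e_b : a\neq b\},
\]
where $e_1,\dots,e_r$ are orthonormal. Hence the nonzero charges lie in an
orthogonal union of a system $BC_r$ and copies of the root system $E_8$.
Orthogonal charges do not interact, so $Z$ factorises and we may treat $BC_r$
and $E_8$ separately.

It suffices to sum over \emph{neutral} labellings, those of total charge zero.
Indeed, to obtain $Z_{\mvec m}$ we append, for each $k$, a group of $m_k$
vertices of charge $-\alpha_k$ at new positions. We compensate as in (d) and
extract the occupation numbers $(\mvec m,\mvec m)$ by (a).

\smallskip
\emph{The case $BC_r$.} This is the classical free fermion calculation
\cite{deBruijn,Gaudin}, given here in a form that also serves in
Section~\ref{sec:kernels}. Let each vertex carry one or two \emph{unit
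charges}. A unit charge $c$ has a sign $s_c=\pm1$, a colour and a position
$z_c$. All vertices of a group have the same pattern of signs and colours.
Charges $c<c'$ of the same colour interact by $(z_{c'}-z_c)^{s_cs_{c'}}$, and
interactions within a vertex are absorbed into its weight. Coinciding
positions are handled by (c). This covers $BC_r$, with $\pm e_a$ a unit charge
of colour $a$.

List the unit charges in the order of their vertices, and define two
skew-symmetric matrices. For $c<c'$ let $A_{cc'}=1/(z_{c'}-z_c)$ if $c,c'$ have
equal colours and opposite signs. Let $B_{cc'}=w_i$ if they are the two charges
of vertex $i$, and $B_{cc'}=w_iw_j$ if they are the only charges of $i$ and $j$
respectively. All other entries above the diagonal are zero.

For an even set $I$ of charges, $\Pf B_I$ equals $\prod_{i\in S}w_i$ if $I$
consists of the charges of a vertex set $S$, and is zero otherwise. By Cauchy's
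determinant, $\Pf A_I$ is the product of the interactions within $I$ if every
colour is neutral, and is zero otherwise. This holds up to the sign of the
permutation that sorts $I$ by colour, which depends only on $\mvec m$. So the
neutral sum is obtained from
\begin{equation}\label{eq:pf}
 \sum_{I}\Pf A_I\,\Pf B_I=\pm\Pf
 \begin{pmatrix}A&\mathbf 1\\-\mathbf 1&-B\end{pmatrix}.
\end{equation}
This identity follows by expanding the right-hand side along the entries of the
identity blocks. Its sign depends only on the size of $A$.

\smallskip
\emph{The case $E_8$.} Let $\mathfrak g$ be the split Lie algebra $E_8$ over
$\Q$, with the invariant form $(\cdot,\cdot)$ for which roots have norm $2$.
For fixed $X\in\mathfrak g$ define linear maps on $\Q\oplus\mathfrak g$ by
\[
 L_i(c+Y)=\frac{(X,Y)}{(t_1-t_i)^2}+\frac{[X,Y]}{t_1-t_i}.
\]
The level one correlation functions $C$ are multilinear functions with one
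argument from $\Q\oplus\mathfrak g$ at each vertex. A vertex with argument $1$
is omitted, the empty correlation is $1$, and
\begin{equation}\label{eq:ward}
 C(X,Y_2,\dots,Y_n)=\sum_{i=2}^n C(Y_2,\dots,L_iY_i,\dots,Y_n).
\end{equation}
We need two consequences of the Frenkel--Kac construction \cite{FK},
\cite[Ch.~5]{Kac}. For suitable root vectors $E_\gamma$ with integral structure
constants and a bimultiplicative sign function $\sigma$:
\begin{itemize}
\item[(F1)] $C(E_{\gamma_1},\dots,E_{\gamma_n})$ equals
$\prod_{i<j}\sigma(\gamma_i,\gamma_j)(t_i-t_j)^{\ip{\gamma_i}{\gamma_j}}$ if
$\sum_i\gamma_i=0$, and is zero otherwise;
\item[(F2)] $C(E_\gamma,E_\gamma,Y_3,\dots,Y_n)$ vanishes at $t_1=t_2$ for all
$Y_3,\dots,Y_n$.
\end{itemize}
The groups are consecutive, so the signs in (F1) depend only on $\mvec m$. We
therefore have to compute $C$ for the arguments $1+w_iE_{\alpha_{k_i}}$.

Call $X$ \emph{minimal} if an automorphism of $\mathfrak g$ maps it to a
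multiple of a root vector. Then $(X,X)=0$ and $(\operatorname{ad}X)^3=0$. By
\eqref{eq:ward}, $C$ is invariant under automorphisms, so (F2) holds with $X$
in place of $E_\gamma$. Let $\mathcal L=\sum_iL_i$ act on
$Y_2\otimes\dots\otimes Y_n$. Applying \eqref{eq:ward} twice turns (F2) into
$C\circ\mathcal L^2=0$. Hence $C\circ(1+\mathcal L)=C\circ e^{\mathcal L}$,
that is,
\begin{equation}\label{eq:elim}
 C(1+X,Y_2,\dots,Y_n)=C\bigl(e^{L_2}Y_2,\dots,e^{L_n}Y_n\bigr).
\end{equation}
Since $(X,[X,Y])=0$, we have
\[
 e^{L_i}(c+Y)=c+\frac{(X,Y)}{(t_1-t_i)^2}
 +\exp\Bigl(\frac{\operatorname{ad}X}{t_1-t_i}\Bigr)Y .
\]
The last exponential is an automorphism, so minimal elements stay minimal.
After factoring out the scalar part of the next argument we can apply
\eqref{eq:elim} again. All vertices are removed in $\mathcal O(n^2)$ arithmetic
operations.

To avoid division by zero, replace $w_i$ by $\lambda w_i$ and compute with
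power series modulo $\lambda^{n+1}$. All scalar parts then have constant term
$1$, and the result is a polynomial of degree at most $n$ in $\lambda$. To
avoid large intermediate numbers, compute modulo odd primes that divide no
denominator of the input and no numerator of a difference $t_i-t_j$. The result
has a known denominator and polynomially many digits, so Chinese remaindering
recovers it. We have proved the following.

\begin{Theorem}\label{thm:easy}
If $M$ is of root type, then $\Prob(M)$ can be solved in polynomial time.
\end{Theorem}

\begin{Remark}
The $E_8$ sums are soliton tau functions of the hierarchies of Kac and Wakimoto
\cite{KW}, and \eqref{eq:elim} is a form of the dressing transformation of
soliton theory \cite{ZS}.
\end{Remark}

\section{Models with a single group}\label{sec:single}
Let $M=(\beta)$ for an integer $\beta$. Negative and positive exponents need
different arguments. Both are ingredients for Section~\ref{sec:groups}.

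\smallskip
\emph{Negative exponents.} Let $\beta<0$. Replace a point $v$ by a cluster of
vertices at $v+\eps l$, $1\leq l<N$, with weights $w_l\eps^{|\beta|(l-1)}$. A
set $S$ of $m$ such vertices contributes $\eps$ to the power
$|\beta|\bigl(\sum_{l\in S}(l-1)-\binom m2\bigr)$. As $\eps\to0$, only the
initial segments $\{1,\dots,m\}$ survive, and we can give them arbitrary
nonzero relative weights. Thus we can compute
\begin{equation}\label{eq:multi}
 Y=\sum_{0\leq m_v<N}\ \prod_v h_v(m_v)\prod_{\{u,v\}}(v-u)^{\beta m_um_v}
\end{equation}
for any finite set of points in $\Z[\iu]$, in time polynomial in $N$ and the
size of the data. Pairs are oriented by a fixed order of the points. Zero
values of the $h_v$ are allowed too, by adding a common variable to all values
and interpolating.

We reduce \eqref{eq:multi} modulo a prime at which almost all interactions
disappear. Fix distinct odd primes $q_1,\dots,q_4$ not dividing $\beta$. Let
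$p\equiv3\pmod4$ be a prime such that each $q_k$ divides $p+1$ exactly once,
and put $N=p^2-1$. Then $\Z[\iu]/p=\F_{p^2}$, where conjugation is
$z\mapsto z^p$. Define $e_k\in\Z/N$ by $e_k\equiv1\pmod{q_k}$ and
$e_k\equiv0\pmod{N/q_k}$. The character $\chi_k(z)=z^{\beta e_k}$ has order
$q_k$. It is trivial on $\F_p^*$ and on $\iu$, and
$\chi_k(\bar z)=\chi_k(z)^{-1}$. As the $e_k$ are orthogonal idempotents,
\begin{equation}\label{eq:layers}
 z^{\beta mm'}=\prod_{k}\chi_k(z)^{b_kb'_k}
 \qquad\text{for } m=\sum_kb_ke_k,\quad m'=\sum_kb'_ke_k .
\end{equation}

Let $\rho_1,\dots,\rho_4$ be the reflections in the lines
$\operatorname{Im}z=0$, $\operatorname{Im}z=2$, $\operatorname{Re}z=0$ and
$\operatorname{Re}z=2$. The maps $x\mapsto-x$ and $x\mapsto4-x$ connect the odd
integers into a two-way infinite path. Let $I$ consist of $r$ consecutive
vertices of this path, starting at $1$, and let $\Gamma=I+\iu I$. The pairs
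$\{v,\rho_kv\}$ contained in $\Gamma$ form an $r\times r$ grid. Take
$p>(10r)^4$, so that reduction modulo $p$ creates no coincidences among these
points and their reflections. We use two kinds of points in \eqref{eq:multi}.
\begin{itemize}
\item At $v\in\Gamma$ we allow only the values $m_v=\sum_kb_{vk}e_k$ with
$b_v\in\{0,1\}^4$, and let $h_v$ be any $0/1$-valued constraint on $b_v$.
\item For each $k$ we take representatives of the $p-2$ points
$y\in\F_{p^2}$ that lie on the $k$th line and on no other. Here $h_y$ is the
indicator of the multiples of $e_k$.
\end{itemize}
By \eqref{eq:layers}, points of the second kind do not interact with each other
modulo $p$. Put $S_k=\{v\in\Gamma:b_{vk}=1\}$. For $y$ on the $k$th line,
summation over $m_y$ gives $q_k$ if
\begin{equation}\label{eq:test}
 \prod_{v\in S_k}\chi_k(y-v)=1,
\end{equation}
and gives zero otherwise.

We claim that \eqref{eq:test} holds for all these $y$ exactly if
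$\rho_kS_k=S_k$. Since $y-\rho_kv=\pm\overline{(y-v)}$, the factors of $v$ and
$\rho_kv$ cancel, which proves one direction. Conversely, suppose that the set
$S'$ of points of $S_k$ whose reflection is not in $S_k$ is nonempty. After a
translation and possibly a multiplication by $\iu$, the line is $\F_p$. The
points of $S'$ then lie outside $\F_p$ and are pairwise non-conjugate. Let $F$
be the product of their minimal polynomials. By the Chinese remainder theorem,
$\psi(P)=\prod_{v\in S'}\chi_k(P(v))$ is a nontrivial character of
$(\F_p[T]/F)^*$. Regard it as complex-valued. For every such character, Weil's
theorem gives \cite[Sec.~2]{Wan}
\[
 \Bigl|\sum_{y\in\F_p}\psi(T-y)\Bigr|\leq(\deg F-1)\sqrt p .
\]
The right-hand side is at most $2r^2\sqrt p<p-4$. So it is impossible that
$p-2$ of the terms equal $1$, and the claim follows.

If $\rho_kS_k=S_k$, then $\rho_k$ permutes the pairs $\{u,v\}\subseteq S_k$ and
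inverts each $\chi_k(v-u)$. The product of these values is therefore its own
inverse. It has odd order, so it equals $1$, and the interactions within
$\Gamma$ disappear as well. We conclude that
\[
 Y\equiv(q_1q_2q_3q_4)^{p-2}H\pmod p,
\]
where $H$ counts the $0/1$-labellings of the grid edges that satisfy all vertex
constraints, with missing boundary edges labelled $0$. Such constraints express
wires, crossings and Boolean gates, so computing $H$ is \#P-hard. We have
$H\leq2^{2r^2}$. The prime number theorem for arithmetic progressions supplies
enough admissible primes $p=r^{\mathcal O(1)}$ to recover $H$.

\smallskip
\emph{Positive exponents.} Let $\beta\geq3$ and $\beta\neq4$. We first use
clusters to compute a certain sum of confluent Vandermonde determinants, and
then show that this sum counts matchings.

A cluster with centre $y$ and nominal size $Q$ has vertices at $y+\eps z$ with
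weights $\eps^{-\beta(Q-1/2)}u_z$, where $z$ runs through a finite set of
offsets. For a set $S$ of offsets put
\[
 \omega(S)=\prod_{z\in S}u_z\prod_{\substack{z,z'\in S\\z<z'}}(z'-z)^\beta,
 \qquad p_j(S)=\sum_{z\in S}z^j .
\]
Apart from the common factor $\eps^{-\beta Q^2/2}$, the factors inside the
cluster multiply to $\eps^{\beta(|S|-Q)^2/2}\omega(S)$. We use three types of
clusters, numbered by $d$:
\begin{itemize}
\item $d=0$: $Q=1$, offset $0$, and $u_0=1$;
\item $d=1$: $Q=1$, offsets $\pm1$, and $u_{\pm1}=\pm1$;
\item $d=2$: $Q=2$, offsets $\pm1,\pm b$, and $u_{\pm1}=\pm1$,
$u_{\pm b}=\pm u$.
\end{itemize}
In types $1$ and $2$ we have $\omega(-S)=(-1)^{|S|}\omega(S)$. Hence $\omega$
sums to zero over the sets of any fixed odd size, and $\omega p_1$ sums to zero
over pairs. Write $\Delta_j=(b+1)^j-(b-1)^j$ and choose $u$ with
\begin{equation}\label{eq:u}
 2^\beta+2u\Delta_\beta+u^2(2b)^\beta=0 .
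\end{equation}
This says that, in type $2$, $\omega$ also sums to zero over the six pairs.
Using \eqref{eq:u}, the sums over pairs of next order are
\[
 A=\sum\omega p_1^2=-2u(b^2-1)^2\Delta_{\beta-2},\qquad
 B=\sum\omega p_2=(b^2-1)\bigl(2^\beta-u^2(2b)^\beta\bigr),
\]
and
\[
 \frac{B^2}{A^2}
 =\frac{\Delta_\beta^2-(4b)^\beta}{(b^2-1)^2\Delta_{\beta-2}^2}
 \longrightarrow\frac{\beta^2}{(\beta-2)^2}\qquad(b\to\infty).
\]
The limit differs from $\beta$ because $\beta\notin\{0,1,4\}$. We can therefore
fix an integer $b>1$ such that both numbers
$\lambda_\pm=(\beta A\pm\sqrt\beta B)/2$ are nonzero.

Now take clusters of types $d_k$ at increasing rational centres $y_k$. Suppose
for the moment that cluster $k$ has exactly $Q_k$ occupied vertices, and let
$\xi_{kj}$ be the sum of the $j$th powers of their displacements from $y_k$,
for $j\geq1$. Expand the logarithms of the distances between different
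clusters. The product of these distances takes the form
\[
 \prod_{k<l}(y_l-y_k)^{Q_kQ_l}\cdot\Psi(\xi),\qquad
 \Psi=\exp(\Lambda_1+\Lambda_2),
\]
with $\Lambda_1$ linear and $\Lambda_2$ homogeneous quadratic in $\xi$. Here
$\Lambda_1$ is the sum, over the occupied vertices $t$ of each cluster $k$, of
\[
 \phi_k(t)=\sum_{l\neq k}Q_l\log\frac{t-y_l}{y_k-y_l}.
\]
We multiply the weight of each vertex $t$ of cluster $k$ by the second order
Taylor polynomial of $\exp((\sqrt\beta-\beta)\phi_k(t))$ at $y_k$. Together
with the interactions between clusters this gives a known constant times
\[
 \exp(\sqrt\beta\Lambda_1+\beta\Lambda_2)=\Psi(\sqrt\beta\,\xi),
\]
up to terms of degree at least three in the displacements of some cluster.

For arbitrary occupation numbers $m_k$, the same factors form an analytic
function of the displacements that is symmetric within each cluster. In a term
of degree $j_k$ in cluster $k$, that cluster contributes $\eps$ to the power
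$\beta(m_k-Q_k)^2/2+j_k$. After summing over the occupied sets, the
cancellations above remove the terms with $m_k=Q_k$ and $j_k<d_k$. In type $2$
they also remove those with $m_k$ odd and $j_k=0$. As $\beta>2$, every
remaining power is at least $d_k$, with equality only if $m_k=Q_k$ and
$j_k=d_k$.

So the coefficient of $\eps^{\sum d_k}$, which we can compute by (c), is the
following number up to a known nonzero factor. Take the part of $\Psi$ that has
degree $d_k$ in every cluster $k$, where $\xi_{kj}$ has degree $j$, and
substitute
\begin{equation}\label{eq:subst}
 \xi_{k1}\mapsto1\quad(d_k=1),\qquad
 \xi_{k1}^2\mapsto\lambda_++\lambda_-,\quad
 \xi_{k2}\mapsto\lambda_+-\lambda_-\quad(d_k=2).
\end{equation}

The series $\Psi$ does not depend on $\beta$, so we may read it off from the
Vandermonde determinant of $Q_k$ points near each $y_k$. That determinant is a
known constant times $\Psi(\xi)$, times a factor $z'-z$ for the two
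displacements $z,z'$ in each cluster of type $2$. In $(z'-z)\xi_{k1}^2$ and
$(z'-z)\xi_{k2}$, the coefficients of $z'^3$ are $1$ and $1$, and those of
$zz'^2$ are $1$ and $-1$. Extracting Taylor coefficients amounts to
differentiating rows. Hence \eqref{eq:subst} gives, up to a known factor,
\begin{equation}\label{eq:D}
 D=\sum_{T}\lambda_+^{|T|}\lambda_-^{r-|T|}D_T .
\end{equation}
Here $T$ runs through the subsets of the $r$ clusters of type $2$, and $D_T$ is
the determinant of the following functionals on the polynomials $F$ of degree
less than $\sum Q_k$, in the monomial basis:
\[
 F(y_k)\ \ (d_k=0),\qquad F'(y_k)\ \ (d_k=1),\qquad
 \begin{cases}
  F(y_k),\ F'''(y_k)/6&(d_k=2,\ k\in T),\\
  F'(y_k),\ F''(y_k)/2&(d_k=2,\ k\notin T).
 \end{cases}
\]
Since $D$ is a polynomial in the centres, the argument of (b) evaluates it at
arbitrary centres in $\Q(\iu)$.

Next we encode an arbitrary $r\times r$ matrix $U$ in the centres. Use one
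centre $s_0=0$ of type $0$, centres $0<s_1<\dots<s_r$ of type $2$, and put
$W(t)=\prod_{k=1}^r(t-s_k)$. The centres of type $1$ are the roots
$a_1,\dots,a_N$ of the monic polynomial $R$ of degree $N=2r^2+2r$ that
satisfies
\begin{equation}\label{eq:R}
 R(s_k)=1,\qquad (RW')'(s_k)=0,\qquad
 \int_0^{s_k}Rg=\sum_{l}U_{kl}\,g(s_l)
\end{equation}
for $1\leq k\leq r$ and all polynomials $g$ of degree less than $2r$. These are
$N$ linear equations, and they are nonsingular by the usual argument for
multiple orthogonal polynomials. Namely, a solution of the homogeneous system
has a double zero at each of $s_1,\dots,s_r$ and, unless it is zero, at least
$2r$ sign changes in each interval $(s_{k-1},s_k)$. That makes $N$ zeros,
although its degree is less than $N$.

Compute $D_T$ in the basis consisting of $1,t,\dots,t^N$ and the integrals
$\int_0^tR(x)x^j\,dx$ with $j<2r$. The matrix is block triangular. So $D_T$ is
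a nonzero constant, independent of $T$, times $\prod_{i<j}(a_j-a_i)$, times the
determinant of the $2r$ functionals of type $2$ on the space
\[
 \{F: F(0)=0,\ F'=G=Rg,\ \deg g<2r\}.
\]
The values $G(s_k)$, $G'(s_k)$ are coordinates on this space, and \eqref{eq:R}
gives $F(s_k)=\sum_lU_{kl}G(s_l)$. If all $G(s_l)$ vanish, then $G=RWh$ with
$\deg h<r$. Lagrange interpolation of $h$ then yields
\[
 G''(s_k)=2\sum_{l\neq k}\frac{W'(s_k)^2}{W'(s_l)^2}\,
 \frac{G'(s_l)}{s_k-s_l},
\]
because the diagonal term $2(RW')'(s_k)h(s_k)$ vanishes. Let
$J_{kl}=1/(s_k-s_l)$ and $J_{kk}=0$. In terms of principal minors we obtain
$D_T/D_\emptyset=(2/3)^{|T|}\det U_T\det J_T$, and therefore
\begin{equation}\label{eq:minors}
 \frac{D}{\lambda_-^rD_\emptyset}=\sum_T\kappa^{|T|}\det U_T\det J_T,
 \qquad\kappa=\frac{2\lambda_+}{3\lambda_-}.
\end{equation}
The common factor $\prod(a_j-a_i)$ is understood to be cancelled on the left.

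The last step follows Gillenwater \cite{Gillenwater}. Given a bipartite graph
with edges $1,\dots,r/2$, let $U^0_{2e-1,2e'-1}=1$ if $e$ and $e'$ have the
same left end, and $U^0_{2e,2e'}=1$ if they have the same right end. All other
entries are zero. Put $s_{2e-1}=e$, $s_{2e}=e+\delta$ and
$U=(\delta/\kappa)U^0$. As $\delta\to0$, the minor $\det(\delta J)_T$ tends to
$1$ if $T$ is a union of pairs $\{2e-1,2e\}$, and to $0$ otherwise. For such a
union, $\det U^0_T$ is $1$ if the corresponding edges form a matching, and $0$
otherwise. So for a suitable $\delta=2^{-\mathrm{poly}(r)}$, the sum
\eqref{eq:minors} is within $1/4$ of the number of matchings. Computing this
number is \#P-hard \cite{Valiant}.

The roots $a_i$ need only be approximated. After the cancellation, the
numerator and denominator in \eqref{eq:minors} are polynomials in the $a_i$ of
polynomial degree. Their coefficients and the roots are bounded by
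$2^{\mathrm{poly}(r)}$. Since $R(s_k)=1$, the denominator is an explicit
constant times $\prod_{1\leq k<l}(s_l-s_k)^4$, and so has absolute value at
least $2^{-\mathrm{poly}(r)}$. Hence it suffices to use distinct approximations
in $\Q(\iu)$ with polynomially many digits, which can be found in polynomial
time \cite{Pan}. The two parts of this section give the following result.

\begin{Theorem}\label{thm:single}
For every integer $\beta\notin\{0,1,2,4\}$, the problem $\Prob((\beta))$ is
\#P-hard.
\end{Theorem}

\section{Models with several groups}\label{sec:groups}
Let $M$ be any symmetric integer matrix, and take the charges $\alpha_k$ to be
the standard basis of $\Z^K$. Call a finite list of vectors in $\Z^K$
\emph{realisable} if the problem for its Gram matrix reduces to $\Prob(M)$. The
following operations preserve realisability.
\begin{itemize}
\item Omitting, repeating or permuting members. We leave a group empty, split
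it into two, or use (a) and (b).
\item Replacing $\alpha$ by $-\alpha$. We exchange the labels $0$ and $1$ in
its group and adjust the weights.
\item Replacing $\alpha,\alpha'$ by $\alpha+\alpha'$ if
$\ip\alpha{\alpha'}=-\nu<0$. A vertex at $t$ with weight $w$ is imitated by an
$\alpha$-vertex at $t$ with weight $w\eps^\nu$ and an $\alpha'$-vertex at
$t+\eps^2$ with weight $\eps^\nu$. In the limit, both or neither are occupied.
\end{itemize}
Let $\mathcal R$ be the smallest set that contains the $\alpha_k$ and is closed
under negation and under adding two vectors with negative inner product. By
induction, every finite list from $\mathcal R$ is realisable.

Suppose that $\Prob(M)$ is not \#P-hard. By Theorem~\ref{thm:single}, all norms
in $\mathcal R$ belong to $\{0,1,2,4\}$. Write an arbitrary $v\in\Z^K$ as a sum
of as few members of $\mathcal R$ as possible. No two summands have negative
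inner product, since they could be merged. Hence $\ip vv\geq0$, and (R1) holds.

Assume that (R2) fails. Then there are $\gamma,\alpha\in\mathcal R$ such that
$\gamma$ has norm $4$ and, by the Cauchy--Schwarz inequality,
\[
 \bigl(\ip\alpha\alpha,\ip\gamma\alpha\bigr)\in
 \{(1,1),\,(2,1),\,(4,1),\,(4,2),\,(4,3)\}.
\]
The vector $\gamma-\alpha\in\mathcal R$ has norm $3,4,6,4,2$ respectively. This
excludes the first and third cases. Replacing $\alpha$ by $\gamma-\alpha$ turns
the fifth into the second. So we may assume
\[
 \ip\gamma\alpha=\mu,\qquad\ip\alpha\alpha=2\mu,\qquad\mu\in\{1,2\}.
\]
Then $\delta=\gamma-\alpha$ has norm $4$, with $\ip\delta\gamma=\nu:=4-\mu$ and
$\ip\delta\alpha=-\mu$. We shall realise $\gamma+\alpha$, although $\gamma$ and
$\alpha$ repel each other.

Take two $\delta$-vertices at $y$ and $y+\eta$ with weights $-\eta^{-2}$ and
$(1+c\eta)\eta^{-2}$. The labellings that occupy both or neither contribute
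$\mathcal O(1)$. The coefficient of $\eta^{-1}$ is therefore the operator
$c+\partial/\partial y$ applied to a forced $\delta$-vertex at $y$. We may use
any number of such differentiated vertices.

Put $\rho=\sqrt{\mu+1}$. Our cluster at $t$ has two forced $\delta$-vertices at
$y_\pm=t\pm\eps$, with operators $c_\pm+\eps\partial_\pm$. It also has a
$\gamma$-vertex at $t+\rho\eps$ with label $x$, and an $\alpha$-vertex at
$t-\rho\eps$ with label $x'$. Let $\Phi$ be the product of the pairwise factors
inside the cluster. The product $\Theta$ of the factors between clusters is
analytic and symmetric in $y_+,y_-$. Since
$\eps^2\partial_+\partial_-\log\Phi=1$, we have
\begin{equation}\label{eq:gadget}
 (c_++\eps\partial_+)(c_-+\eps\partial_-)\,\Phi\Theta
 =\Phi\cdot\bigl[(h_+h_-+1)+\eps(h_-\partial_++h_+\partial_-)
 +\eps^2\partial_+\partial_-\bigr]\Theta,
\end{equation}
where $h_\pm=c_\pm+\eps\partial_\pm\log\Phi$. Choose the constants $c_\pm$ so
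that
\[
 h_\pm=\mp1-\frac{\nu(1-x)}{\pm1-\rho}-\frac{\mu x'}{\pm1+\rho}.
\]
Substitution gives, for both values of $\mu$,
\[
 \begin{array}{c|cccc}
 (x,x')&(0,0)&(1,0)&(0,1)&(1,1)\\\hline
 h_+h_-+1&\nu(\nu+2)/\mu&0&0&\mu+2
 \end{array}
\]
Thus the factor multiplying $\Phi$ in \eqref{eq:gadget} is $\mathcal O(\eps)$
for the labels $(0,1)$. For $(1,0)$ it is $\mathcal O(\eps^2)$, because there
$h_+=-h_-$ and $(\partial_+-\partial_-)\Theta=\mathcal O(\eps)$. These
estimates multiply over the clusters: if each cluster has its own parameter
$\eps$, they state that an analytic function is divisible by powers of the
separate parameters.

After compensating for the forced vertices, give the $\gamma$-vertex the weight
$w\eps^{-3/2}$ and the $\alpha$-vertex the weight $\eps^{3/2-\mu}$. Their
mutual interaction has order $\eps^\mu$. The labels $(1,0)$ and $(0,1)$ now
contribute $\mathcal O(\eps^{1/2})$, whereas $(0,0)$ and $(1,1)$ have finite
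nonzero limits, with a ratio proportional to $w$. Hence $\gamma+\alpha$ is
realisable. Its norm is $4+4\mu\in\{8,12\}$, so $\Prob(M)$ is \#P-hard by
Theorem~\ref{thm:single}. This contradiction proves (R2). Together with
Theorem~\ref{thm:easy} we obtain our first classification.

\begin{Theorem}\label{thm:groups}
Let $M$ be a symmetric integer matrix. If $M$ is of root type, then the
partition function and the unary marginals of the fields \eqref{eq:Z},
\eqref{eq:factors} are computable in polynomial time for arbitrary unary
factors. Otherwise both problems are \#P-hard.
\end{Theorem}

\begin{Remark}
A matrix of root type with zero diagonal is zero. On complete bipartite graphs,
the factor $c\,|t_i-t_j|^\mu$ is therefore hard for every integer $\mu\neq0$.
The remaining case is the bipartite model of \cite{Flach}.
\end{Remark}

\section{Models with translation invariant factors}\label{sec:kernels}
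Fix a nonzero rational function $f$ in $d$ variables, with rational
coefficients and $f(-t)=f(t)$. We consider \eqref{eq:Z} with
$f_{ij}=f(t_j-t_i)$, for points $t_i\in\Q^d$ at whose differences $f$ is
defined. This is a random field if $f\geq0$, but signs play no role in what
follows. Operations (a)--(d) remain available. In (b) the positions need no
ordering, and we skip the values of $s$ at which a denominator vanishes. All
points and varieties below are taken over the algebraic numbers.

Three families are tractable by \eqref{eq:pf}. For $f=\ell_1\ell_2$, give a
vertex $t$ two positive unit charges of different colours at $\ell_1(t)$ and
$\ell_2(t)$. For $f=c\,\ell^2(\ell^2+a)^{\pm1}$, give it a positive unit charge
at $\ell(t)$ and one of the same colour and sign $\pm$ at $\ell(t)+\sqrt{-a}$.
The constant $c$ is handled by (a).

Suppose now that the problem for $f$ is not \#P-hard. For a point $P$ let
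$\mu(P)$ be the multiplicity of the numerator of $f$ at $P$ minus that of the
denominator. Then $\mu(-P)=\mu(P)$. Fix points $P_1,\dots,P_K$, not necessarily
distinct, and a generic direction $v$. Place vertex $i$ at
$P_{k_i}+\eps\tau_iv$. For $i$ in group $k$ and $j$ in group $l$ we get
\[
 f_{ij}=c_{kl}\bigl(\eps(\tau_j-\tau_i)\bigr)^{\mu(P_l-P_k)}
 \bigl(1+\mathcal O(\eps)\bigr),\qquad c_{kl}\neq0 .
\]
The constants and the powers of $\eps$ depend only on the occupation numbers.
By (a) and (c) we can thus solve $\Prob(M)$ for $M_{kl}=\mu(P_l-P_k)$.
Theorem~\ref{thm:groups} shows that \emph{every such matrix is of root type}.
In particular, $\ip{e_P}{e_{P'}}=\mu(P-P')$ defines a positive semidefinite
form on formal combinations of points.

For an irreducible hypersurface $H$, let $u_H$ be the mean of $e_P$ over $L$
generic points of $H$. Then $\ip{e_0}{u_H}$ is the order of $f$ along $H$. The
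difference set $H-H'$ is Zariski dense unless the tangent spaces of $H$ and
$H'$ agree at generic pairs of points, that is, unless $H$ and $H'$ are
parallel hyperplanes. Hence, as $L\to\infty$, the product $\ip{u_H}{u_{H'}}$
tends to the order of $f$ along $H-H'$ for parallel hyperplanes, and to zero
otherwise. By the Cauchy--Schwarz inequality, every hypersurface of zeros or
poles of $f$ is a hyperplane. Therefore
\[
 f=c\prod_jf_j(\ell_j(t))
\]
with pairwise non-proportional linear forms $\ell_j$ and nonconstant univariate
rational functions $f_j$.

Let $\mu_j(z)$ be the order of $f_j$ at $z$. The same limit, applied to the
hyperplanes $\ell_j=z$, shows that the kernel $\mu_j(z-z')$ is positive
semidefinite. So $\beta_j=\mu_j(0)$ is positive. Order $\CC$ lexicographically.
If $f_j$ has a zero or pole other than $0$, let $\eta$ be the largest one. On
the multiples of $\eta$ the kernel is tridiagonal, and semidefiniteness gives
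\begin{equation}\label{eq:tri}
 \beta_j\geq2|\mu_j(\eta)| .
\end{equation}
Since $f$ is even, so is the integer $\mu(0)=\sum_j\beta_j$. By (R1) it is $0$,
$2$ or $4$. If it is $0$, then $f$ is constant.

Let $\mu(0)=4$. By (R2) all values of $\mu$ are divisible by $4$, and hence so
are those of every $\mu_j$. There is thus a single factor, and by
\eqref{eq:tri} it has no $\eta$. So $f=c\,\ell^4$.

Let $\mu(0)=2$. If no factor has an $\eta$, then $f$ is a product of two linear
forms. Otherwise \eqref{eq:tri} shows that there is a single factor $f_1$, and
that $s=-\mu_1(\eta)$ is $\pm1$. Take any $\zeta$ with $0<\zeta<\eta$. In the
form defined by $\mu_1$, consider
\[
 u_k=s^ke_{k\eta},\qquad v_k=s^ke_{\zeta+k\eta}.
\]
Each sequence has norms $2$, inner product $-1$ between neighbours, and inner
product $0$ otherwise. By the maximality of $\eta$, the only mixed products
that can be nonzero are $b=\ip{v_k}{u_k}=\mu_1(\zeta)$ and
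$b'=\ip{v_k}{u_{k+1}}$. Apply the Cauchy--Schwarz inequality to
$\sum_{k=1}^Le^{\iu k\theta}u_k$ and $\sum_{k=1}^Le^{\iu k\theta}v_k$, divide
by $L$ and let $L\to\infty$. This gives
\[
 |b+b'e^{\iu\theta}|\leq2-2\cos\theta .
\]
The right-hand side vanishes to second order at $\theta=0$, so $b=b'=0$. Thus
the only zeros and poles of $f_1$ are $0$ and $\pm\eta$, and
$f=c\,\ell^2(\ell^2-\eta^2)^{\pm1}$. This completes the second classification.

\begin{Theorem}\label{thm:kernels}
Let $f\neq0$ be an even rational function on $\R^d$ with rational coefficients.
The partition function with pairwise factors $f(t_j-t_i)$ and arbitrary unary
factors is computable in polynomial time if
\[
 f=\ell_1\ell_2,\qquad f=c\,\ell^2(\ell^2+a)\qquad\text{or}\qquad
 f=\frac{c\,\ell^2}{\ell^2+a}
\]
for linear forms $\ell,\ell_1,\ell_2$ and constants $a,c$ over the algebraic
numbers. For every other $f$ it is \#P-hard. If $f\geq0$, the same holds for
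the unary marginals.
\end{Theorem}

\begin{Remark}
Constant factors are the case $a=0$ of the third family. If $f$ depends only on
the Euclidean distance, the list reduces to $c$ and $c\,\|t\|^2$ for $d=2$, and
to $c$ alone for $d\geq3$.
\end{Remark}

\section{Conclusion}
For power law factors between groups on a line, and for translation invariant
rational factors in any dimension, every model is either solvable in polynomial
time or \#P-hard. In both families the boundary is drawn by root systems. The
tractable fields include ones with inhomogeneous couplings of both signs, so
they enlarge the stock of exactly solvable test cases for approximate inference
proposed in \cite{Flach}.

The hardness results concern exact computation with freely chosen positions.
They do not address approximation or vertices confined to a regular grid. We
have also not classified interleaved groups with odd exponents between them, or
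trigonometric and elliptic factors, for which soliton theory \cite{LS} provides
further tractable examples.

\end{document}
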